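# Minimax estimation of plane similarities with noise on both coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two samples of $N$ points are drawn on the same plane curve, and the second is moved by an unknown similarity. Both coordinates then receive Gaussian noise of known level $\sigma\le1$. The two sampling densities are unknown and may differ. They are bounded above, and bounded below on a common arc. For graphs in a small $C^s$ ball ($s\ge2$ an integer) around an identifiable curve, and for large $N\ge\sigma^{-2}$, we show that the minimax risk for the similarity is of order
$$\frac{\sigma}{\sqrt N}+\frac{h^s}{(\log N)^2},\qquad h=\min\Big(\frac{\sigma}{\sqrt{\log N}},\frac1{\log N}\Big),$$
up to a power of $\log(1/h)$ in the second term. At fixed noise the risk is $(\log N)^{-(s+2)+o(1)}$, whether the reference curve is known or noisy. So no polynomial rate is possible, yet the similarity can be estimated almost $(\log N)^2$ times more accurately than the curve itself. The upper bound rests on a new inequality for polynomials on thin tubes around a smooth curve.

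*Keywords:* Semiparametric model, Registration of curves, Errors in variables, Minimax rate, Markov inequality

*MSC Classification:* 62G05, 62C20, 62J02, 41A17

## 1 Introduction

Curve registration describes a set of curves as deformations of one template. In the shape invariant model of [16], the deformation acts separately on the argument and on the value of the template. Under regularity conditions its parameters can be estimated at rate $\sqrt N$, even when the template is unknown (see for example [13, 15, 19]). Similarities acting on plane curves with labelled points are studied in [2].

Fournier, Grihon and Klein [12] proposed to let rotations and rescalings act on the whole graph of the template. They study $\sqrt N$ estimation when the abscissas are exact and uniformly distributed and the reference curve is noiseless. They ask what happens when the reference is noisy.

Acting on the graph has two consequences. First, a rotation turns an error on the ordinate into an error on both coordinates, so the noise model compatible with similarities is the isotropic one. Second, abscissas drawn in two different frames give two different sampling laws along the curve. We therefore study similarities under isotropic Gaussian noise with two unknown sampling laws. This is also a natural model for aligning two scans of one outline [1].

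We determine the minimax rate of this problem over small $C^s$ balls around an identifiable curve, jointly in $N$ and $\sigma$ for $N\ge\sigma^{-2}$, up to the factor given in the abstract. The parametric rate $\sigma/\sqrt N$ holds until it reaches $\sigma^s$. After that, more data help only logarithmically. At fixed noise the exponent of $1/\log N$ is $s+2$.

The exponent has the following origin. The data determine about $m\approx\log N$ moments in each direction. They therefore cannot locate an oscillation of the curve with frequency $m$ and amplitude $m^{-s}$, and see only a tube of that width. The edge of the tube can be located up to a fraction $m^{-2}$ of its width, as in Markov's inequality. The main difficulty is to prove that this gain is available for every $C^s$ curve, although such a curve need not be close to any algebraic curve of low degree.

The closest earlier results concern errors in variables and manifold deconvolution. Logarithmic rates for the curve itself are known [7, 11, 14]. For a finite-dimensional parameter of a known regression function, Taupin [18] and Butucea and Taupin [5] give upper bounds. For Gaussian errors and Sobolev smoothness $s$, the bound of [5] is of order $(\log N)^{-s/2}$, under weaker assumptions than ours on the design and on the response noise. The main question left open in [5] is whether $\sqrt N$ estimation is possible for all regression functions. Chen, Gu and Kwon [8] exclude polynomial rates for a population regression coefficient involving a non-analytic function of a latent variable. Our lower bound excludes them, uniformly over designs, in a correctly specified model whose only parameter is an intercept. We know of no earlier matching bounds for the registration problem studied here.

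The lower bound combines oscillating curves, as in [11, 14], with moment matching, as in [6]. The main estimator is a denoised method of moments in the spirit of [20]. In its analysis we use $L^2$ extension as in Demailly's approximation theorem [10], and a dimension count of the kind familiar from [3, 4].

Section 2 gives the model and the results, and Section 3 gives two applications. The proofs are in Section 4, and Section 5 lists open questions.

## 2 Framework, model and analytic results

### 2.1 The curves

**Notation 1.** For $f:[0,1]\to\mathbb R$ we write $\gamma_f(x)=(x,f(x))$ and $C_f=\gamma_f([0,1])$. We set $J=[1/4,3/4]$. The space of real polynomials in two variables of degree at most $m$ is $\mathcal P_m$, and $\|P\|_A=\sup_A|P|$.

### 2.2 Transformation model

A direct similarity with ratio $\lambda>0$, angle $\theta$ and translation $t\in\mathbb R^2$ is identified with $(\lambda\cos\theta,\lambda\sin\theta,t)\in\mathbb R^4$. The norm $|\cdot|$ is Euclidean. Each $v\in\mathbb R^4$ defines in the same way an affine vector field on the plane. Its flow $e^{tv}$ is a one-parameter group of similarities.

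Fix an integer $s\ge2$, a function $f_*\in C^s[0,1]$, and numbers $\rho>0$ and $\kappa\ge2$. We use the following assumptions.

- **(A1)** The template $f$ belongs to $\mathcal F=\{f:\|f-f_*\|_{C^s}\le\rho\}$.
- **(A2)** The designs $p_0,p_1$ belong to the set $\mathcal D$ of densities on $[0,1]$ that are at most $\kappa$ everywhere and at least $1/\kappa$ on $J$.
- **(A3)** The similarity $T$ belongs to a compact set $\Theta$ of direct similarities with nonempty interior.
- **(A4)** The identity is the only direct similarity that maps $\gamma_{f_*}([1/3,2/3])$ into $C_{f_*}$.

Assumption (A4) ensures identifiability. It excludes, for instance, lines, circles and logarithmic spirals.

### 2.3 Regression model

For $i=1,\dots,N$ we observe
$$Z_{0,i}=\gamma_f(X_{0,i})+\sigma\epsilon_{0,i},\qquad Z_{1,i}=T\gamma_f(X_{1,i})+\sigma\epsilon_{1,i}.\tag{1}$$
The $X_{j,i}$ have density $p_j$ and are not observed. The $\epsilon_{j,i}$ are standard Gaussian in $\mathbb R^2$. All these variables are independent, and $\sigma\in(0,1]$ is known. The parameter is $\omega=(f,p_0,p_1,T)$.

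**Definition 2.** The minimax risk is
$$\mathcal R=\inf_{\hat T}\sup_\omega\mathbb E_\omega|\hat T-T|,$$
where $\omega$ ranges over (A1)–(A3). We write $\mathcal R_0$ for the same quantity when $\hat T$ may also depend on $f$ and $p_0$. Thus $\mathcal R_0\le\mathcal R$.

**Notation 3.** We set $L=\log N$ and $h=\min(\sigma/\sqrt L,\,1/L)$. The positive constants $c,C,N_0$ depend only on $s,f_*,\rho,\kappa,\Theta$, and may change from line to line.

### 2.4 Estimation

#### 2.4.1 A lower bound when the reference curve is known

**Theorem 4.** *Assume (A1)–(A3). Let $N\ge N_0$ and $0<\sigma\le1$.*

*i) We have*
$$\mathcal R_0\ge c\Big(\frac\sigma{\sqrt N}+\frac{h^s}{L^2}\Big).$$
*The bound still holds if $T$ is known to have the form $T_0e^{tv}$, for a given $T_0$ in the interior of $\Theta$ and a given unit vector $v$.*

*ii) Every estimator of the curve satisfies $\sup_\omega\mathbb E_\omega\sup_J|\hat f-f|\ge c\,h^s$, even if $T$ is known.*

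In particular, the bound in i) applies when only the angle of a rotation about a known centre has to be estimated.

#### 2.4.2 Estimation when the reference curve is noisy

Let $\nu_0^\omega$ and $\nu_1^\omega$ be the laws of $\gamma_f(X_{0,1})$ and $T\gamma_f(X_{1,1})$. Fix a square $Q_0=[-R_0,R_0]^2$ such that $\frac12Q_0$ carries all these laws.

For a polynomial $P$, set $P^\sharp(z)=\mathbb E\,P(z+\mathrm i\sigma\xi)$, where $\xi$ is standard Gaussian in $\mathbb R^2$. The vector $\epsilon+\mathrm i\xi$ is circularly symmetric, so $\mathbb E P^\sharp(z+\sigma\epsilon)=P(z)$. We use the contrast
$$\widehat M_m(\omega)=\max_{j=0,1}\ \sup\Big\{\Big|\frac1N\sum_{i=1}^NP^\sharp(Z_{j,i})-\int P\,d\nu_j^\omega\Big|:\ P\in\mathcal P_{2m},\ \|P\|_{Q_0}\le1\Big\}.\tag{2}$$
Let $\hat\omega_m$ minimize it up to $1/N$, and let $\hat T_m$ be the last component of $\hat\omega_m$. The contrast depends on $\omega$ through finitely many moments, so a measurable choice exists.

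**Theorem 5.** *Assume (A1)–(A4) with $\rho\le\rho_0$, where $\rho_0>0$ depends only on $s,f_*,\kappa,\Theta$. Let $0<\sigma\le1$ and $N\ge\max(N_0,\sigma^{-2})$. Then*
$$\text{i)}\quad\mathcal R\le C\Big(\frac\sigma{\sqrt N}+\sigma^s\Big),\qquad\qquad\text{ii)}\quad\mathcal R\le C\Big(\frac\sigma{\sqrt N}+\frac{h^s}{L^2}\Big(\log\frac1h\Big)^{11s}\Big).$$

When $N$ exceeds a fixed power of $1/\sigma$, bound ii) is attained by $\hat T_m$ with $m$ of order $\max(\sqrt L/\sigma,\,L/\log L)$. For smaller $N$ it follows from i), which uses a two-step estimator.

At fixed $\sigma$, the two theorems give, with constants now depending on $\sigma$,
$$\frac{c}{(\log N)^{s+2}}\le\mathcal R_0\le\mathcal R\le\frac{C(\log\log N)^{11s}}{(\log N)^{s+2}}.\tag{3}$$
Replacing a known reference curve by a noisy one therefore costs at most a power of $\log\log N$.

## 3 Examples and applications

### 3.1 Bending moments

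The bending moment of a uniformly loaded cantilever is proportional to $f_*(x)=(1-x)^2$. A similarity that maps an arc of a parabola into that parabola preserves the parabola. It then fixes the focus and the vertex, and so is the identity if it is direct. Hence (A4) holds. For curves in a small $C^s$ ball around $f_*$, Theorems 4 and 5 give the following rates.

| Regime | Order of $\mathcal R_0$ and $\mathcal R$ |
|---|---|
| $\sigma\to0$ and $\sigma^{-2}\le N\le\sigma^{-2(s-1)}$ | $\sigma/\sqrt N$ |
| $\sigma\to0$ and $\sigma^{-2(s-1)}\le N\le\sigma^{-A}$, with $A$ fixed | $\sigma^{s+o(1)}$ |
| $\sigma$ fixed and $N\to\infty$ | $(\log N)^{-(s+2)+o(1)}$ |

### 3.2 Regression with errors in variables

Fix $\sigma\in(0,1]$ and a known function $f$. We observe $N$ independent copies of
$$W=X+\sigma\epsilon,\qquad Y=\theta+f(X)+\sigma\epsilon',$$
where $X,\epsilon,\epsilon'$ are independent and $\epsilon,\epsilon'$ are standard Gaussian. Let $r_N(f)$ be the minimax value of $\mathbb E|\hat\theta-\theta|$ over $\theta\in[-1,1]$ and over designs in $\mathcal D$.

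In Theorem 4 the least favourable curve depends on $N$. The next result shows that a single fixed curve already excludes polynomial rates.

**Corollary 6.** *For all $f$ in a dense $G_\delta$ subset of $C^s[0,1]$, we have $r_N(f)>(\log N)^{-(s+2)}$ for infinitely many $N$.*

So the question of [5] has a negative answer if the rate is required to be uniform over $\theta$ and $\mathcal D$. Conversely, Theorem 5 gives $r_N(f)\le(\log N)^{-(s+2)+o(1)}$ for every $f\in C^s[0,1]$ satisfying (A4).

## 4 Proofs and technical results

### 4.1 Technical results

We write $\Lambda_n$ for the Chebyshev polynomial, so that $\Lambda_n(\cos\psi)=\cos n\psi$.

Let $M\ge1$ bound $f$ and its first $s$ derivatives, and let $Q=[-R,R]^2$ with $R\ge2M+4$. Given an interval $I=[x_0-r,x_0+r]\subset[0,1]$ and $0<d\le1$, set
$$E=\{(x,y)\in Q:|x-x_0|\ge r\},\qquad K_d=E\cup\{(x,y):x\in I,\ |y-f(x)|\le d\}.$$
Thus $K_d$ consists of two rectangles joined by a thin tube. We write
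$$\|P\|_d=\|P\|_{K_d},\qquad b=mr,\qquad\ell=\log m.$$
In Lemmas 7 and 8 the constants depend only on $s,M,R$. Rectangles have sides parallel to the axes.

**Lemma 7.** *Let $P\in\mathcal P_m$.*

*a) Let $A$ be a rectangle with sides at least $a$. If $\zeta\in\mathbb C^2$ is within distance $ta$ of $A$, then $|P(\zeta)|\le(1+C\sqrt t)^{4m}\|P\|_A$. Moreover $\|P\|_A\le(m+1)^2a^{-1}\|P\|_{L^2(A)}$.*

*b) If $z\in\frac12Q$ and $\zeta\in\mathbb C^2$, then $|P(z+\zeta)|\le(1+|\zeta|)^{Cm}\|P\|_Q$. The same holds with $Q_0$ in place of $Q$.*

*c) $\|P\|_Q\le e^{2b}\|P\|_E$.*

*d) For $m\ge4$ there is a polynomial $\chi(x)$ of degree at most $m/2$ such that, on $[-R,R]$,*
$$|\chi|\le1,\qquad\chi\ge\tfrac12\ \text{ if }|x-x_0|\le c/m,\qquad|\chi|\le2e^{-cb}\ \text{ if }|x-x_0|\ge r/2.$$

**Proof.** A polynomial of degree $m$ in one variable that is bounded by $1$ on $[-1,1]$ is bounded by $|\zeta+\sqrt{\zeta^2-1}|^m$ on $\mathbb C$. Applying this Bernstein–Walsh inequality in each variable gives b) and the first part of a). The second part of a) follows by expanding in Legendre polynomials in each variable.

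The Green function of the complement of $[-1,-r]\cup[r,1]$ is at most $\operatorname{artanh}r\le2r$ on $[-r,r]$. The Bernstein–Walsh inequality in $x$ then gives c).

For d), take $n=\lfloor m/4\rfloor$ and
$$\chi(x)=\Lambda_n\Big(1+\frac{r^2/4-(x-x_0)^2}{2R^2}\Big)\Big/\Lambda_n\Big(1+\frac{r^2}{8R^2}\Big).$$
The denominator is at least $\frac12e^{cb}$, which gives the last bound. Since $\chi(x_0)=1$ and $|\chi|\le1$, Bernstein's inequality for $\chi'$ gives the lower bound. ∎

We shall use the following case of the $L^2$ extension theorem of Ohsawa [17]. If $\varphi$ is plurisubharmonic on $\mathbb C^2$ and $\varphi(z_0)>-\infty$, there is an entire function $F$ such that
$$F(z_0)=1,\qquad\int_{\mathbb C^2}\frac{|F(z)|^2e^{-\varphi(z)}}{(1+|z-z_0|^2)^3}\,dz\le Ce^{-\varphi(z_0)},\tag{4}$$
where $C$ is an absolute constant.

The next lemma is the main step. It says that polynomials distinguish a tube from its double unless the tube is very thin.

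**Lemma 8.** *Let $m$ be large enough, $b\ge\ell^7$ and $d\le m^{-2}$. Suppose that*
$$\|P\|_{2d}\le2\|P\|_d\qquad\text{for all }P\in\mathcal P_m.\tag{5}$$
*Then $d\le C\ell^{6s}m^{-s}b^{-2}$.*

**Proof.** Since $b\le m$, we may assume $d\ge m^{-s-2}$.

*Step 1: polynomials of lower degree.* Let $\tau P(x,y)=P(x,y\pm d)$, with either sign. Using (5) on the tube and Lemma 7a) on $E$, we get $\|\tau P\|_d\le C_1\|P\|_d$ on $\mathcal P_m$.

Let $1\le j\le m$ be an integer, and let $P$ have degree at most $m/j$ with $\|P\|_d=1$. Then $\Lambda_j\circ P\in\mathcal P_m$ is bounded by $1$ on $K_d$, so $\|\Lambda_j\circ\tau P\|_d\le C_1$. Since $\Lambda_j(1+u)\ge1+j^2u$ for $u\ge0$, it follows that $\|\tau P\|_d\le1+C_1/j^2$. Iterating at most $j^2$ times gives
$$\|P\|_{j^2d}\le e^{C_1}\|P\|_d\qquad\text{if }\deg P\le m/j.\tag{6}$$
Applying this to $\operatorname{Re}(e^{\mathrm i\theta}P)$ extends it to complex coefficients.

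*Step 2: growth away from the curve.* Let $P\in\mathcal P_m$ with $\|P\|_d\le1$. We claim that
$$\log|P(x,y)|\le C\ell\Big(1+\sqrt{|y-f(x)|/d}\Big)\qquad\text{for }(x,y)\in Q,\ x\in I.\tag{7}$$
The idea is to apply (6) to a polynomial that plays the role of a root of $P$.

Every point of $K_d$ lies in a rectangle contained in $K_{2d}$ with sides at least $cd$. By (5) and Lemma 7a), $|P|\le C$ on the complex $(d/m^2)$-neighbourhood of $K_d$.

Let $1\le j\le m/2$ and $z_0\in K_{j^2d}$ with $P(z_0)\ne0$. Take $F$ from (4) with $\varphi=j^{-1}\log|P|$. Then $|F|^2(1+|z|)^{-m/j-6}$ is integrable on $\mathbb C^2$. Hence $F$ is a polynomial with $2\deg F+4<m/j+6$, and so $\deg F\le m/j$.

The mean value inequality on balls of radius $d/m^2$ centred in $K_d$ gives
$$\|F\|_d^2\le C(m^2/d)^4|P(z_0)|^{-1/j}.$$
On the other hand, (6) gives $1=|F(z_0)|\le e^{C_1}\|F\|_d$. Therefore $\log|P(z_0)|\le Cj\ell$. This proves (7) when $|y-f(x)|\le\lfloor m/2\rfloor^2d$. At the other points, (7) follows from $\log|P|\le2b\le m$, which is Lemma 7c).

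*Step 3: local bounds along the curve.* Keep $P$ as in Step 2 and set
$$a=\min\big(1/m,\ (d\,b^{2-s})^{1/s}\big).$$
Fix $x_1$ with $|x_1-x_0|\le r/2$. Let $g$ be the Taylor polynomial of degree $s-1$ of $f$ at $x_1$, and put
$$H(u,w)=P\big(x_1+au,\ g(x_1+au)+dw\big).$$
Let $u,w$ be real and $\lambda=|u|+|w|$. Since $a,d\le1/m$, parts b) and c) of Lemma 7 give
$$\log|H(u,w)|\le2b+Cm\log(1+\lambda/m).\tag{8}$$
If $\lambda\ge b/2$, the right side is at most $C\lambda$. If $\lambda\le b/2$, the argument of $P$ lies in $Q$ and has its abscissa in $I$. Its vertical distance to the curve is at most
$$M(a\lambda)^s+d\lambda\le Md\lambda^2+d\lambda,$$
where we used $s\ge2$. By (7), in both cases
$$\log|H(u,w)|\le C\ell(1+\lambda).\tag{9}$$

Now let $\zeta=\xi+\mathrm i\xi'\in\mathbb C^2$ with $|\zeta|\le2(M+2)$. We apply the Poisson inequality at $t=\mathrm i$ to the polynomial $t\mapsto H(\xi+t\xi')$. Using (9) for $|t|\le m$ and (8) for $|t|>m$, we obtain
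$$\log|H(\zeta)|\le\frac1\pi\int_{\mathbb R}\frac{\log^+|H(\xi+t\xi')|}{1+t^2}\,dt\le C\ell^2.$$

Let $q=\lceil C'\ell^2\rceil$ with $C'$ large. If all derivatives of $H$ of order less than $q$ vanish at $0$, the Schwarz lemma gives $|H|\le2^{-q}e^{C\ell^2}\le\frac12$ on the ball of radius $M+2$. Since $a^s\le d$, that ball covers the part of the tube above $[x_1-a,x_1+a]$. This vanishing amounts to at most $q^2$ linear conditions on $P$.

We cover $[x_0-r/2,x_0+r/2]$ by at most $2r/a$ such intervals. We obtain at most $C\ell^4r/a$ homogeneous linear conditions on $P\in\mathcal P_m$ which imply
$$|P|\le\tfrac12\|P\|_d\qquad\text{on }K_d\cap\{|x-x_0|\le r/2\}.\tag{10}$$

*Step 4: counting dimensions.* Let $n=\lfloor c_1b/\ell\rfloor$, and consider $P=\chi P_1$ with $P_1\in\mathcal P_n$. Such a $P$ belongs to $\mathcal P_m$. The set $K_d$ contains a square of side $cd$ centred at $\gamma_f(x_0)$, and on that square $|P_1|\le2\|P\|_d$. By Lemma 7a), $\|P_1\|_Q\le2e^{Cn\ell}\|P\|_d$. For $c_1$ small, it follows that
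$$|P|\le4e^{Cn\ell-cb}\|P\|_d\le\tfrac12\|P\|_d\qquad\text{on }Q\cap\{|x-x_0|\ge r/2\}.$$
If $P$ also satisfies (10), then $\|P\|_d\le\frac12\|P\|_d$, so $P=0$. Hence
$$n^2/2\le\dim\mathcal P_n\le C\ell^4r/a,$$
which means $a\le C\ell^6/(mb)$. Since $b\ge\ell^7$, this is less than $1/m$ for large $m$. Thus $a^s=d\,b^{2-s}$, and the lemma follows. ∎

We return to the statistical model, and assume (A1)–(A4) with $\rho\le1$ until the end of this subsection. The constants below do not depend on $\rho$. Define
$$D_m(\omega,\omega')=\max_{j=0,1}\ \sup\Big\{\Big|\int P\,d(\nu_j^\omega-\nu_j^{\omega'})\Big|:\ P\in\mathcal P_{2m},\ \|P\|_{Q_0}\le1\Big\}.$$
Set also $\Phi_f(x,y)=y-f(x)$ and $n_v(x)=(v\cdot\nabla\Phi_{f_*})(\gamma_{f_*}(x))$.

**Lemma 9.** *a) The linear map $v\mapsto n_v|_{[0.3,0.7]}$ is injective. If $\rho$ is small, then for each $f\in\mathcal F$ and each unit $v$ there is $x_0\in[0.3,0.7]$ such that $|v\cdot\nabla\Phi_f|\ge c$ on the disc of radius $c$ centred at $\gamma_f(x_0)$.*

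*b) For every $\eta>0$ there is $m_1$ such that, if $\rho\le1/m_1$ and $D_{m_1}(\omega,\omega')\le1/m_1$, then $|T'^{-1}T-\mathrm{id}|\le\eta$.*

**Proof.** a) Suppose $n_v=0$ on $[0.3,0.7]$. Then $v$ is tangent to that arc, so $e^{tv}$ maps $\gamma_{f_*}([1/3,2/3])$ into $C_{f_*}$ for small $t$. By (A4), $v=0$. The second claim follows from the compactness of the unit sphere and the uniform $C^2$ bound on $\mathcal F$.

b) Otherwise, take counterexamples with $m_1\to\infty$ and pass to a subsequence along which the similarities and the measures converge. In the limit, two probability measures $\mu,\mu'$ on $C_{f_*}$ have images under $T,T'$ with the same moments. These images have compact support, so they are equal. The support of $\mu$ contains $\gamma_{f_*}(J)$, so $T'^{-1}T$ maps this arc into $C_{f_*}$. Since $|T'^{-1}T-\mathrm{id}|\ge\eta$, this contradicts (A4). ∎

From now on $\eta$ is a small constant. The proofs impose finitely many conditions on it, which involve only $s,f_*,\kappa,\Theta$. We take $\rho_0\le\eta$ small enough for both parts of Lemma 9, and assume $\rho\le\rho_0$.

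**Lemma 10.** *There are constants $A_0,c_2>0$ with the following property. Let $m$ be large enough and $A_0\log m\le b\le c_2m$. If $D_m(\omega,\omega')\le e^{-4b}$, then*
$$|T-T'|\le C(\log m)^{9s}\,m^{-s}b^{-2}.$$

**Proof.** By Lemma 9b), $S=T'^{-1}T$ equals $e^{\delta v}$ with $|v|=1$ and $0\le\delta\le C\eta$. It suffices to bound $\delta$.

Let $f$ be the template of $\omega$, and write $\gamma=\gamma_f$. Take $x_0$ from Lemma 9a) and $r=b/m$. For $c_2$ small, $I\subset J$. Choose $R$ so large that $Q$ contains $Q_0$ and its preimages under all elements of $\Theta$. Let $\mu_j$ be the law of $\gamma(X_{j,1})$ under $\omega$, and define $\mu'_j$ in the same way under $\omega'$. For $P\in\mathcal P_m$ set
$$\mathcal N(P)^2=\int_IP(\gamma(x))^2dx+\|P\|_E^2.$$

*Step 1: comparing the measures.* By the hypothesis and Lemma 7c), the integrals of $P^2$ under the two measures in each of the pairs
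$$(\mu_0,\mu_0'),\qquad(S_*\mu_1,\mu_1'),\qquad(\mu_1,S^{-1}_*\mu_1')$$
differ by at most $e^{-4b}\|P\|_Q^2\le\|P\|_E^2$. Above $I$, each of $\mu_0',\mu_1'$ is at most $\kappa^2$ times the other, and the rest of their mass lies in $E$.

Passing successively from $S_*\mu_1$ to $\mu_1'$, $\mu_0'$ and $\mu_0$, we get
$$\int_JP(S\gamma(x))^2dx\le C\mathcal N(P)^2.\tag{11}$$
Next we integrate $(P\circ S^{-1})^2$ against $\mu_0$, pass to $\mu_0'$ and then to $\mu_1'$, and use the third pair. This gives
$$\int_JP(S^{-1}\gamma(x))^2dx\le C\mathcal N(P)^2+C\|P\circ S^{-1}\|_E^2.\tag{12}$$

*Step 2: a first bound.* Extend $f$ to $[-R,R]$ with bounded $C^s$ norm. By Jackson's theorem, some polynomial $g$ of degree at most $m/4$ is within $Cm^{-s}$ of $f$ on this interval. We apply (11) to $P=\chi(x)(y-g(x))$.

The abscissa of $S\gamma(x)$ is $C\delta$-close to $x$ in $C^1$. Suppose it lies in $I$. For $\eta$ and $c_2$ small, $x\in J$ and the trajectory from $\gamma(x)$ to $S\gamma(x)$ stays in the disc of Lemma 9a). Hence $|\Phi_f(S\gamma(x))|\ge c\delta$. A change of variables in (11) now gives
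$$(c\delta-Cm^{-s})_+^2\int_I\chi^2\le Cm^{-2s}\int_I\chi^2+Ce^{-2cb}.$$
Since $\int_I\chi^2\ge c/m$, we get $\delta\le Cm^{-s}$ when $A_0$ is large.

This proves the lemma if $b\le\ell^9$, because $18\le9s$. There is also nothing to prove if $\delta\le m^{-s-2}$. We assume from now on that $b>\ell^9$ and $\delta>m^{-s-2}$.

*Step 3: from the curve to a tube.* We have $\delta\le Cm^{-2}$. So Lemma 7a) gives $\|P\circ e^{tv}\|_E\le C\|P\|_E$ whenever $|t|/\delta$ is bounded by a constant. Together with (11) and (12), this yields
$$\mathcal N(P\circ S^{\pm1})\le C\mathcal N(P)\qquad\text{for }P\in\mathcal P_m.\tag{13}$$

Let $d=C_2\delta$, where $C_2\ge1$ is such that $e^{tv}\gamma(x)\in K_d$ for $x\in I$ and $|t|\le\delta$. By Lemma 9a), every point of $K_{3d}\setminus E$ has the form $e^{tv}\gamma(x)$ with $x\in J$ and $|t|\le C_3\delta$.

Suppose $\|P\|_d\le1$. Then $\mathcal N(P\circ e^{tv})\le C$ for $|t|\le\delta$. A bounded number of applications of (13) extends this to $|t|\le C_3\delta$. If $x\notin I$, then $\gamma(x)\in E$, so $|P(e^{tv}\gamma(x))|\le C$. Since $(x,t)\mapsto e^{tv}\gamma(x)$ is Lipschitz,
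$$\int_{K_{3d}}P^2\le C+C\int_{|t|\le C_3\delta}\mathcal N(P\circ e^{tv})^2\,dt\le C.$$
Each point of $K_{2d}\setminus E$ is the centre of a square of side $cd$ contained in $K_{3d}$. The $L^2$ inequality of Lemma 7a) gives $\|P\|_{2d}\le Cm^2/d$. Therefore, for large $m$,
$$\|P\|_{2d}\le m^{s+5}\|P\|_d\qquad\text{for all }P\in\mathcal P_m.$$

We apply this to $j$-th powers, with $j=\lceil(s+5)\log_2m\rceil$. It shows that (5) holds in degree $m'=\lfloor m/j\rfloor$. For large $m$ we have $d\le m'^{-2}$ and $m'r\ge cb/\ell\ge(\log m')^7$. Lemma 8 then gives
$$\delta\le d\le C\ell^{6s}(\ell/m)^s(\ell/b)^2\le C\ell^{9s}m^{-s}b^{-2}.\qquad∎$$

The last lemma serves for small noise. Its estimator is a version of the one in [9]. Set $J_1=[0.28,0.72]$.

**Lemma 11.** *Let $(W_i,Y_i)=\gamma_f(X_i)+\sigma\epsilon_i$, $i\le N$, be a sample as in (1). Assume that $f$ has bounded $C^s$ norm on an interval carrying the design. Assume that the design density $p$ is bounded above, and bounded below on $[0.26,0.74]$. If $\sigma$ is small and $N\ge\sigma^{-2}$, there is an estimator $\hat f$ such that*
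$$\mathbb E\int_{J_1}(\hat f-f)^2\le C\Big(\sigma^{2s}+\frac\sigma N\Big),\qquad\mathbb E\Big|\int_{J_1}w\,(\hat f-f)\Big|\le C\|w\|_\infty\Big(\sigma^s+\frac\sigma{\sqrt N}\Big)$$
*for every bounded function $w$. The same holds, with other constants, if $N\ge c\sigma^{-2}$.*

**Proof.** For a standard Gaussian $\xi$, we have $\mathbb E\,e^{-(u+\xi)^2/2}=2^{-1/2}e^{-u^2/4}$. Differentiating this identity shows that each polynomial $\pi(u)$ has an associated function $\pi^\flat$, equal to a polynomial times $e^{-u^2/2}$, with $\mathbb E\pi^\flat(u+\xi)=\pi(u)e^{-u^2/4}$.

Fix $x\in J_1$. Put $u_i=(W_i-x)/\sigma$, $U(u)=(1,u,\dots,u^{s-1})^\top$ and
$$\hat A=\frac1{N\sigma}\sum_i(UU^\top)^\flat(u_i),\qquad\hat B=\frac1{N\sigma}\sum_iU^\flat(u_i)Y_i.$$
The matrix $A=\mathbb E\hat A=\int UU^\top e^{-u^2/4}p(x+\sigma u)\,du$ has eigenvalues at least $c_3>0$. We have $\mathbb E|\hat A-A|^2\le C/(N\sigma)$. By Bernstein's inequality,
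$$\mathbb P(|\hat A-A|>c_3/2)\le Ce^{-cN\sigma}\le CN^{-2}.$$
Set $\hat f(x)=e_1^\top\hat A^{-1}\hat B$ if the eigenvalues of $\hat A$ are at least $c_3/2$, and $\hat f(x)=0$ otherwise.

Let $\beta=(\sigma^lf^{(l)}(x)/l!)_{l<s}$. Then $\hat B-\hat A\beta$ is the mean $\bar V$ of the independent vectors
$$V_i(x)=\sigma^{-1}\big[U^\flat(u_i)Y_i-(UU^\top)^\flat(u_i)\beta\big].$$
Taylor's formula gives $|\mathbb EV_i|\le C\sigma^s$. The first column of $(UU^\top)^\flat$ is $U^\flat$, and $|Y_i-f(x)|\le C\sigma(|u_i|+|\epsilon_i|)$. Hence $|V_i(x)|\le C(1+|\epsilon_i|)e^{-u_i^2/4}$, and so
$$\mathbb E|V_i(x)|^2\le C\sigma,\qquad\int_{J_1}|V_i(x)|\,dx\le C\sigma(1+|\epsilon_i|).$$
Thus $\mathbb E|\bar V|^2\le C(\sigma^{2s}+\sigma/N)$, which gives the first bound.

Next write $\hat f-f=e_1^\top A^{-1}\bar V+\Delta$. By the Cauchy–Schwarz inequality,
$$\mathbb E|\Delta|\le C\,\mathbb E\big(|\hat A-A||\bar V|\big)+CN^{-2}\le C(\sigma^s+1/N).$$
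The integral of $w\,e_1^\top A^{-1}\bar V$ over $J_1$ has mean $O(\|w\|_\infty\sigma^s)$ and variance $O(\|w\|_\infty^2\sigma^2/N)$. Since $1/N\le C\sigma/\sqrt N$, the second bound follows. ∎

### 4.2 Proofs of Theorems 4 and 5 and of Corollary 6

**Proof of Theorem 4.** Keep $f,p_0,p_1$ fixed and replace $T_0$ by $T_0e^{\delta v}$. The Kullback–Leibler divergence between the two laws of the data is at most $CN\delta^2/\sigma^2$, even if the $X_{j,i}$ are revealed. Le Cam's two-point lemma gives the term $\sigma/\sqrt N$. We turn to the other term.

*Step 1: averaging a fast oscillation.* Choose a trigonometric polynomial $g$ of period $2\pi$ with $\|g-f_*\|_{C^s[0,1]}\le\rho/2$. Let $p$ be the convolution of the uniform law on $[1/8,7/8]$ with the centred Gaussian law of variance $1/(1024L)$. Then $p\le4/3$, and $p\to4/3$ uniformly on $[0.2,0.8]$ as $N\to\infty$. The mass of $p$ outside $[1/16,15/16]$ is at most $2N^{-2}$. Moreover $p$ is entire, and $\int|p(t+\mathrm iy)|\,dt\le e^{512Ly^2}$.

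For a Borel set $B\subset\mathbb R^2$, let $F(z)=\mathbb P(z+\sigma\epsilon\in B)$. This function extends to an entire function with $|F(z)|\le\exp(|\operatorname{Im}z|^2/2\sigma^2)$. Put
$$G(t,u)=p(t)\,F\big(T_0e^{uv}\gamma_g(t)\big),\qquad\Psi(u)=\int_0^1G(t,u)\,dt.$$
All the bounds below are uniform in $B$.

Let $y=hL=\min(\sigma\sqrt L,1)$. For $u\in[-1,1]$,
$$\int_{\mathbb R}|G(t\pm\mathrm iy,u)|\,dt\le e^{Cy^2(L+\sigma^{-2})}\le e^{CL}.$$
Shifting the contour shows that the Fourier transform in $t$ satisfies $|\hat G(\xi,u)|\le e^{CL-hL|\xi|}$. Take $k=C_0/h$ with $C_0$ large. Then $|\hat G(nk,u)|\le N^{-2|n|}$ for all integers $n\ne0$. By Poisson summation,
$$\frac{2\pi}k\sum_{j\in\mathbb Z}G\Big(\frac{\psi+2\pi j}k,u\Big)=\Psi(u)+O(N^{-2}).$$

Write $\langle\cdot\rangle$ for the mean over $\psi\in[0,2\pi]$. Let $w(\psi)$ and $u(\psi)$ be continuous and $2\pi$-periodic, with $|w|\le2$ and $|u|\le1$. We evaluate the last display at $u=u(\psi)$, multiply by $w(\psi)$ and average. This gives
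$$\int_{1/16}^{15/16}w(kt)\,G(t,u(kt))\,dt=\big\langle w(\psi)\Psi(u(\psi))\big\rangle+O(N^{-2}).\tag{14}$$

*Step 2: replacing a shift by a reweighting.* Set
$$a=c_0k^{-s},\qquad q=\lceil2L/\log k\rceil,\qquad\alpha=\frac1{25q^2},\qquad\delta=\alpha a,$$
where $c_0$ is small. The function $\Psi$ is holomorphic and bounded by $C$ on the disc $|u|\le\sigma$. Since $s\ge2$ and $k\sigma\ge2$, we have $2a/\sigma\le1/k$. So on $[-2a,2a]$, $\Psi$ is within $Ck^{-q}\le CN^{-2}$ of its Taylor polynomial of degree $q$.

Define
$$w(\psi)=1+2\sum_{n=1}^qw_n\cos n\psi,\qquad w_n=\langle\Lambda_n(\cos\psi-\alpha)\rangle.$$
By orthogonality, $\langle w(\psi)\,\pi(\cos\psi)\rangle=\langle\pi(\cos\psi-\alpha)\rangle$ for every polynomial $\pi$ of degree at most $q$.

The derivative $\Lambda_n'$ is a nonnegative combination of $\Lambda_0,\dots,\Lambda_{n-1}$. Its coefficients sum to $n^2$, and the coefficient of $\Lambda_0$ is at most $n$. Hence $0\le\langle\Lambda_n^{(l)}(\cos\psi)\rangle\le n^{2l-1}$ for $l\ge1$. Taylor's formula gives $|w_n|\le\alpha n\,e^{\alpha n^2}$, so $|w-1|\le1/10$. We conclude that
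$$\langle w(\psi)\,\Psi(\delta+a\cos\psi)\rangle=\langle\Psi(a\cos\psi)\rangle+O(N^{-2}).\tag{15}$$

*Step 3: the two hypotheses.* On $[-1,2]$, the curve $t\mapsto e^{a\cos(kt)v}\gamma_g(t)$ is $Cc_0$-close to $\gamma_g$ in $C^s$. For $c_0$ small, its part above $[0,1]$ is the graph of some $f\in\mathcal F$. Its abscissa $x(t)$ is then within $1/100$ of $t$ in $C^1$.

Let $p_1$ be the density of $x(t)$ when $t$ has density proportional to $p(t)$ on $[1/16,15/16]$. Define $p_1'$ in the same way from $p(t)w(kt)$. By (14) with $B=\mathbb R^2$, both normalizing constants are $1+O(N^{-2})$. Thus $p_1,p_1'\in\mathcal D$ for large $N$.

Fix any $p_0\in\mathcal D$, and compare $(f,p_0,p_1,T_0)$ with $(f,p_0,p_1',T_0e^{\delta v})$. By (14) and (15), the two probabilities of $\{Z_{1,1}\in B\}$ differ by $O(N^{-2})$. The two laws of the data are therefore at total variation distance $O(1/N)$. Both hypotheses have the same $f$ and $p_0$, so Le Cam's lemma gives
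$$\mathcal R_0\ge c\delta\ge c\,h^s/q^2\ge c\,h^s/L^2.\tag{16}$$
This proves i).

For ii), let $v$ be the vertical translation and $f_\pm(x)=g(x)\pm a\cos kx$. Use the truncated density $p$ for both samples. Identity (14) also holds with the identity in place of $T_0$, and $\langle\Psi(a\cos\psi)\rangle=\langle\Psi(-a\cos\psi)\rangle$. So the two laws of the data are again $O(1/N)$ apart, while $\sup_J|f_+-f_-|=2a\ge ch^s$. ∎

**Proof of Theorem 5.** i) We may assume that $\sigma$ is small, since $\Theta$ is bounded.

Compute $\tilde T=\hat T_{m_1}$ on the first half of the data. As $m_1$ is fixed, $\mathbb E\widehat M_{m_1}(\omega)^2\le C/N$. By Lemma 9b), $S=\tilde T^{-1}T$ is within $\eta$ of the identity, except with probability $C/N\le C\sigma/\sqrt N$. We condition on such a value of $\tilde T$.

In the second half of the data, the points $\tilde T^{-1}Z_{1,i}$ form a sample from $SC_f$, with isotropic noise of known level comparable to $\sigma$. For $\eta$ small, $SC_f$ is the graph of a function $f_1$, and $\sup_{J_1}|f_1-f_*|\le C\eta$. Lemma 11 applies to both samples and provides estimators $\hat f$ and $\hat f_1$.

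By Lemma 9a), there is a smooth $\phi:\mathbb R^2\to\mathbb R^4$, compactly supported in $(0.29,0.71)\times\mathbb R$, such that the linear map $v\mapsto\int\phi(\gamma_{f_*}(x))\,n_v(x)\,dx$ is invertible. For $|S'-\mathrm{id}|\le\eta$ and a function $g$ on $J_1$, set
$$\Gamma_g(S')=\frac1{\det S'}\int_{J_1}\int_{-\infty}^{g(x)}\phi\big(S'^{-1}(x,y)\big)\,dy\,dx.$$
A change of variables gives $\Gamma_{f_1}(S)=\Gamma_f(\mathrm{id})$. The differential of $\Gamma_{f_*}$ at the identity is minus the invertible map above. Moreover
$$\|\Gamma_g-\Gamma_{g'}\|_{C^1}\le C\|g-g'\|_{L^1(J_1)}.$$
So, for $\eta$ small, $\Gamma_{\hat f_1}$ has a uniformly Lipschitz inverse as soon as $\|\hat f_1-f_1\|_{L^1(J_1)}\le\eta$. By Lemma 11 this event fails with probability at most $C(\sigma^{2s}+\sigma/N)$.

Let $\hat S$ minimize $|\Gamma_{\hat f_1}(S')-\Gamma_{\hat f}(\mathrm{id})|$ over $|S'-\mathrm{id}|\le\eta$. On the event above,
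$$|\hat S-S|\le C|\Gamma_{\hat f_1}(S)-\Gamma_{f_1}(S)|+C|\Gamma_{\hat f}(\mathrm{id})-\Gamma_f(\mathrm{id})|.$$
The second difference equals $\int_{J_1}w\,(\hat f-f)+O\big(\int_{J_1}(\hat f-f)^2\big)$, where $w=\phi\circ\gamma_f$ is bounded. The first difference has the same form. Lemma 11 now gives i) for the estimator $\tilde T\hat S$.

ii) Let $A_1=\max(100s,64A_0)$. Suppose first that $N<\sigma^{-A_1}$. Then $\sigma\le Lh$ and $L\le A_1\log(1/h)$. Hence
$$\sigma^s\le C(\log(1/h))^{s+2}\,h^s/L^2,$$
and ii) follows from i).

Suppose now that $N\ge\sigma^{-A_1}$, so that $1/h\le LN^{1/A_1}$. Take
$$m=\big\lfloor c_4\max(\sqrt L/\sigma,\ L/\log L)\big\rfloor,$$
with $c_4$ small. Then $m\le1/h$. Let $P\in\mathcal P_{2m}$ with $\|P\|_{Q_0}\le1$. Jensen's inequality and Lemma 7b) give
$$\mathbb E\,P^\sharp(Z_{j,1})^2\le\mathbb E\big(1+\sigma|\epsilon+\mathrm i\xi|\big)^{Cm}\le\min\big(Ce^{C\sigma^2m^2},\,(Cm)^{Cm}\big)\le CN^{1/4}.$$
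Every such $P$ is a combination of at most $(2m+1)^2$ products of Chebyshev polynomials adapted to $Q_0$, with coefficients bounded by $4$. Applying the variance bound to these products, we get
$$\mathbb E\widehat M_m(\omega)\le Cm^2N^{-3/8}\le CN^{-1/4}.$$
We also have $D_m(\omega,\hat\omega_m)\le2\widehat M_m(\omega)+1/N$. Therefore $D_m(\omega,\hat\omega_m)\le N^{-1/8}$, except with probability $CN^{-1/8}\le Ch^s/L^2$.

Set $b=\min(L/32,\,c_2m)$, so that $N^{-1/8}\le e^{-4b}$. Since $\log m\le\log L+L/A_1$, we have $b\ge A_0\log m$ for $N\ge N_0$. Thus Lemma 10 applies. Finally, $m\ge c/(h\log L)$ and $b\ge cL/\log L$, while $\log m$ and $\log L$ are at most $\log(1/h)$. Outside the exceptional event we obtain
$$|\hat T_m-T|\le C\,(\log(1/h))^{10s+2}\,h^s/L^2.$$
As $10s+2\le11s$ and $\Theta$ is bounded, ii) follows. ∎

**Proof of Corollary 6.** Apply the construction of Theorem 4 in an arbitrary ball of $C^s[0,1]$, with $T_0=\mathrm{id}$ and $v$ the vertical translation. At fixed $\sigma$, $k$ is of order $L$ and $q$ is of order $L/\log L$. By the middle bound in (16), for all large $N$ the ball contains some $f$ with
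$$r_N(f)\ge c(\log L)^2L^{-s-2}>L^{-s-2}.$$
The map $f\mapsto r_N(f)$ is continuous. Indeed, estimators may be taken in $[-1,1]$, and changing $f$ by $t$ in sup norm changes the law of the data by at most $Nt/\sigma$ in total variation. So, for each $n$, the set
$$\bigcup_{N\ge n}\{f:r_N(f)>(\log N)^{-s-2}\}$$
is open and dense. Baire's theorem concludes the proof. ∎

## 5 Perspectives and conclusion

In model (1), the noise on the abscissas and the unknown designs together set the limit on registration. Knowing the reference curve improves the minimax risk by at most a power of $\log(1/h)$. We have not determined the exact power, and the exponent $11s$ has not been optimized.

The estimator uses the Gaussian law of the noise and the value of $\sigma$. It also minimizes (2) over an infinite-dimensional set, and we give no efficient algorithm for this. The range $N<\sigma^{-2}$, curves with smoothness below $2$, and the sharp rate for smooth designs remain open.

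The most useful extension would be to surfaces in $\mathbb R^3$. The dimension count of Lemma 8 is weaker there, and we do not know whether the gain of two powers of $\log N$ persists.
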